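\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of Exponential KL Convergence\\ for Mean-Field Multi-Target Tracking in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lei, Dai and Shi showed that a closed-form mean-field feedback makes a swarm density on a bounded convex planar domain track a moving task-demand density, with exponential decay of the Kullback--Leibler (KL) divergence. Their proof combines an exact dissipation identity for weak solutions with the Bakry--\'Emery criterion. We give a shorter proof that needs neither. In the plane, entropy is bounded by variance, variance by the squared $L^1$ norm of the gradient, and that norm by the Fisher information. The middle step is the classical Sobolev--Poincar\'e inequality, which we prove with an explicit constant. A single chain rule and Gronwall's inequality then finish the argument. The assumptions are unchanged: the initial density is square integrable, and the reference density is sufficiently regular, is bounded above and away from zero, and is transported by a bounded no-flux velocity. The resulting rate exceeds the original explicit rate. For bounded estimated drifts whose feedback mismatch is locally square integrable, the same computation gives the conditional robustness theorem.
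\end{abstract}

\begin{keyword}
mean-field feedback control \sep density tracking \sep Kullback--Leibler divergence \sep Sobolev--Poincar\'e inequality
\end{keyword}

\end{frontmatter}

\section{Introduction}

Mean-field models describe a large swarm by its spatial density, which turns a coordination task into a control problem for one partial differential equation~\cite{EB}. For multi-target tracking on a bounded convex domain $\Omega\subset\mathbb R^2$, Lei, Dai and Shi~\cite{LDS} encode the targets in a moving density $\rho_d$, with $0<\ell_d\le\rho_d\le L_d$, and design a feedback of gain $K>0$ for the swarm density $\rho$. Their main result~\cite[Theorem~3.1]{LDS} is the estimate
\[
 \KL\bigl(\rho(t)\|\rho_d(t)\bigr)\le e^{-Kt/C}\,\KL\bigl(\rho_0\|\rho_d(0)\bigr),
\]
where $C$ is a logarithmic Sobolev constant that depends only on $\Omega$, $\ell_d$ and $L_d$.

Estimates of this type come from the entropy method~\cite{AMTU}, which has also been developed for time-dependent coefficients~\cite{BDIK,CM}. Two points require work. The first is to differentiate the KL divergence along a weak solution that may vanish. In~\cite{LDS}, this is done by proving Sobolev regularity of $\sqrt{\rho/\rho_d}$ and an exact dissipation identity. The second is the logarithmic Sobolev inequality. It is obtained there by introducing an auxiliary Gaussian measure, invoking the Bakry--\'Emery criterion~\cite{BE} on a possibly nonsmooth convex domain, and perturbing back to $\rho_d$~\cite{HS}. Other known routes to such inequalities use the Pr\'ekopa--Leindler inequality~\cite{BL}, or Sobolev and Gagliardo--Nirenberg inequalities combined with the Poincar\'e inequality~\cite{DF,AL}.

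In this paper, we take advantage of the fact that the task domain is planar. Let $\mu$ be normalized area on $\Omega$, and let $g>0$ satisfy $\int g\dd\mu=1$. Then
\begin{equation}\label{eq:chain}
 \int (g\ln g-g+1)\dd\mu
 \le\int(g-1)^2\dd\mu
 \le S^2\Bigl(\int|\nabla g|\dd\mu\Bigr)^2
 \le S^2\int\frac{|\nabla g|^2}{g}\dd\mu .
\end{equation}
The three steps are $\ln g\le g-1$, the Sobolev--Poincar\'e inequality for $W^{1,1}(\Omega)\subset L^2(\Omega)$ with its constant $S$, and Cauchy--Schwarz. This line replaces the curvature argument. The dissipation identity is avoided by applying Gronwall's inequality before the regularization is removed. The main contributions are as follows:
\begin{enumerate}[label=(\roman*),leftmargin=*]
 \item Under the assumptions of~\cite{LDS}, recalled in Section~\ref{sec:problem}, we prove the convergence theorem for every valid logarithmic Sobolev constant $C$. We also show that $C=d_\Omega^2L_d/(8\ell_d)$ is valid, where $d_\Omega$ is the diameter of $\Omega$. This is smaller than the explicit constant in~\cite{LDS}.
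 \item For a bounded estimated drift with locally square-integrable mismatch, we recover all three assertions of the robustness theorem~\cite[Theorem~4.1]{LDS} by adding one term to the same computation.
\end{enumerate}
Beyond standard Sobolev calculus, we quote only Lions' existence theorem for linear parabolic equations. In particular, we prove the Sobolev--Poincar\'e inequality, with $S=d_\Omega/2$. A reader who is content with the textbook inequality and an unspecified $S$ can skip that proof.

Our contribution is the shortened argument; its ingredients are classical. The chain rule is a form of the general relative entropy identity~\cite{MMP}, and the shift of $\rho/\rho_d$ by $\varepsilon$ is taken from~\cite{LDS}. The last two steps of~\eqref{eq:chain} are familiar from planar chemotaxis~\cite{JL}, and the one-line change of reference measure is the idea of Holley and Stroock~\cite{HS}. To compute $S$, we use the slicing of Payne and Weinberger~\cite{PW}, which was applied to $L^1$ gradients in~\cite{AD}, and the level-set argument of Federer--Fleming and Maz'ya~\cite{Mazya}. The value $d_\Omega/2$ can also be read off Milman's isoperimetric bounds~\cite[Corollary~1.4]{Milman}. The exponent $2/3$, which saves a factor of two in Lemma~\ref{lem:lsi}, is that of Anscombe's approximation to the Poisson deviance~\cite{MN}.

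Section~\ref{sec:problem} fixes the model and the assumptions. Section~\ref{sec:ideal} proves convergence under the ideal feedback, Section~\ref{sec:robust} treats the estimated feedback, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $\Omega\subset\mathbb R^2$ be a bounded open convex set of diameter $d_\Omega$, and put $V:=H^1(\Omega)$ and $Q_T:=\Omega\times(0,T)$. The reference pair consists of probability densities $\rho_d(\cdot,t)$ on $\Omega$ and a velocity field $v_d$. We assume that, for every $T>0$,
\begin{equation}\label{eq:data}
 \rho_d\in C^1([0,T];W^{1,\infty}(\Omega)),\qquad
 v_d\in L^\infty(Q_T;\mathbb R^2),\qquad
 0<\ell_d\le\rho_d\le L_d,
\end{equation}
with $\ell_d$ and $L_d$ independent of $T$. We also assume that $v_d$ transports $\rho_d$ without boundary flux: for a.e.\ $t$,
\begin{equation}\label{eq:transport}
 \int_\Omega\psi\,\partial_t\rho_d\dd x=\int_\Omega\rho_dv_d\cdot\nabla\psi\dd x,\qquad \psi\in V.
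\end{equation}
Because $\partial_t\rho_d$ and $\rho_dv_d$ are bounded, \eqref{eq:transport} extends by density to $\psi\in W^{1,1}(\Omega)$.

These are the general hypotheses under which~\cite{LDS} states its results. They include the case of $\rho_d$ a fixed mixture of truncated Gaussians of widths $\sigma_m$, centered at $C^1$ target paths in $\overline\Omega$, with a classical no-flux transport velocity $v_d$.

The swarm starts from a probability density $\rho_0\in L^2(\Omega)$. Given a diffusion coefficient $\kappa>0$ and a drift $b$ that is bounded on every $Q_T$, a weak solution of the no-flux Fokker--Planck equation is a function $\rho$ in $\mathcal W_T:=L^2(0,T;V)\cap H^1(0,T;V^*)$ such that $\rho(0)=\rho_0$ and, for a.e.\ $t$,
\begin{equation}\label{eq:weak}
 \langle\partial_t\rho,\psi\rangle=\int_\Omega J\cdot\nabla\psi\dd x\quad(\psi\in V),
 \qquad J:=\rho b-\kappa\nabla\rho .
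\end{equation}
We use the following facts from~\cite[Chapter~XVIII]{DL}. The space $\mathcal W_T$ embeds continuously in $C([0,T];L^2(\Omega))$, and $C^1([0,T];V)$ is dense in it. By Lions' theorem, a measurable, uniformly bounded family of bilinear forms on $V$ that is uniformly coercive after adding a multiple of the $L^2$ inner product has a unique solution in $\mathcal W_T$ for each initial value in $L^2(\Omega)$. Young's inequality shows that $\int_\Omega(\kappa\nabla f-fb)\cdot\nabla\psi\dd x$ is such a family. Hence \eqref{eq:weak} has a unique global solution.

We write
\[
 q:=\rho/\rho_d,\qquad F(t):=\KL\bigl(\rho(t)\|\rho_d(t)\bigr)=\int_\Omega\rho_d\,q\ln q\dd x .
\]
Since $\nabla\rho=\rho_d\nabla q+\rho\nabla\ln\rho_d$, the current satisfies
\begin{equation}\label{eq:current}
 J-\rho v_d=\rho\beta-\kappa\rho_d\nabla q,\qquad \beta:=b-v_d-\kappa\nabla\ln\rho_d .
\end{equation}

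\section{Ideal Feedback Law: Dissipation and Convergence}\label{sec:ideal}

For agents with diffusion coefficient $D$, the feedback of~\cite{LDS} is
\[
 u^\star=v_d+K\nabla\ln\rho_d-(K-D)\nabla\ln\rho .
\]
Its closed loop is \eqref{eq:weak} with $\kappa=K$ and $b=v_d+K\nabla\ln\rho_d$, so that $\beta=0$. We first prove a chain rule, then the planar inequality behind~\eqref{eq:chain}, and finally the convergence theorem.

\subsection{A Chain Rule for Weak Solutions}

\begin{proposition}[Chain rule]\label{prop:chain}
Let $\rho$ solve \eqref{eq:weak}, for any $\kappa$ and $b$ as in Section~\ref{sec:problem}.
\begin{enumerate}
\item If $\Phi\in C^2(\mathbb R)$ and $\Phi''$ is bounded, then $H(t):=\int_\Omega\rho_d\Phi(q)\dd x$ is locally absolutely continuous, and
\begin{equation}\label{eq:rule}
 H'=\int_\Omega\Phi''(q)\,\nabla q\cdot(J-\rho v_d)\dd x\quad\text{for a.e. }t.
\end{equation}
\item For every $t\ge0$, $\rho(t)$ is a probability density.
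\end{enumerate}
\end{proposition}

\begin{proof}
1. Put $\Psi(r):=\Phi(r)-r\Phi'(r)$. For any function $\rho\in C^1([0,T];V)$, differentiation gives
\[
 H(t)-H(0)=\int_0^t\Bigl(\langle\partial_t\rho,\Phi'(q)\rangle+\int_\Omega\Psi(q)\,\partial_t\rho_d\dd x\Bigr)\dd\tau .
\]
This identity extends to $\mathcal W_T$ by density. Indeed, if $\rho_n\to\rho$ in $\mathcal W_T$, then $q_n\to q$ in $C([0,T];L^2(\Omega))$ and in $L^2(0,T;V)$. The terms containing $\Phi$ and $\Psi$ converge because $\Phi'$ and $\Psi'$ grow at most linearly. Also $\Phi'(q_n)\to\Phi'(q)$ in $L^2(0,T;V)$, because $\Phi''$ is bounded and continuous.

Now take $\psi=\Phi'(q)\in V$ in \eqref{eq:weak} and $\psi=\Psi(q)\in W^{1,1}(\Omega)$ in \eqref{eq:transport}. As $\nabla\Psi(q)=-q\,\Phi''(q)\nabla q$, the sum is \eqref{eq:rule}.

2. The choice $\psi=1$ in \eqref{eq:weak} shows that mass is conserved. For the sign, let $\Phi=0$ on $[0,\infty)$ and $\Phi''(r)=\min\{|r|,1\}$ for $r<0$. Then $\Phi>0$ on $(-\infty,0)$ and $r^2\Phi''(r)\le6\Phi(r)$. By \eqref{eq:current}, \eqref{eq:rule} and Young's inequality, $H'\le\frac{3}{2\kappa}\|\beta\|_{L^\infty(Q_T)}^2H$ on $(0,T)$. Since $H(0)=0$, we get $H\equiv0$, that is, $\rho\ge0$.
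\end{proof}

\subsection{The Planar Sobolev--Poincar\'e Inequality}

For a probability measure $\nu$, let $\sd_\nu f:=\|f-\int f\dd\nu\|_{L^2(\nu)}$. This is a seminorm, and $\sd_\nu\mathbf 1_A=\sqrt{\nu(A)(1-\nu(A))}$. We denote normalized area on a region $P$ by $\mu_P$, and set $\mu:=\mu_\Omega$.

\begin{lemma}\label{lem:sobolev}
Every $f\in W^{1,1}(\Omega)$ satisfies
\begin{equation}\label{eq:sobolev}
 \sd_\mu f\le\frac{d_\Omega}{2}\int|\nabla f|\dd\mu .
\end{equation}
\end{lemma}

\begin{proof}
By density and Fatou's lemma, we may assume $f\in C^1(\mathbb R^2)$.

1. \emph{Segments.} Let $\nu$ be a probability measure on $[0,R]$, $R\le d_\Omega$, with a concave density $w$. Fix $z\in(0,R)$, put $\alpha:=\nu([0,z])$, and let $k$ be the slope of a supporting line of $w$ at $z$. Integrating that line on each side of $z$ gives
\[
 \frac{\alpha}{z}\le w(z)-\frac{kz}{2},\qquad \frac{1-\alpha}{R-z}\le w(z)+\frac{k(R-z)}{2}.
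\]
Multiply these by $R-z$ and $z$, respectively, and add. The slope cancels, and the arithmetic--geometric mean inequality gives $2\sqrt{\alpha(1-\alpha)}\le R\,w(z)$. Any $\varphi\in C^1([0,R])$ equals $\varphi(0)+\int_0^R\varphi'(z)\mathbf 1_{(z,R]}\dd z$, so Minkowski's inequality yields
\begin{equation}\label{eq:segment}
 \sd_\nu\varphi\le\frac{d_\Omega}{2}\int|\varphi'|\dd\nu .
\end{equation}

2. \emph{Slicing.} Suppose that $0\le f\le1$, and put $a:=\int f\dd\mu$. We claim that
\begin{equation}\label{eq:slice}
 (\sd_\mu f)^2\le\frac{d_\Omega}{2}\sqrt{a(1-a)}\int|\nabla f|\dd\mu .
\end{equation}
A convex region on which $f$ has mean $a$ can be cut by a line into two halves of equal area on which $f$ still has mean $a$. To see this, turn an area-bisecting line through a half turn and use the intermediate value theorem. After $n$ rounds, we have $2^n$ convex pieces $P$, each of area $2^{-n}|\Omega|$ and mean $a$.

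Let $\Gamma$ be a longest chord of $\overline P$. By maximality, the orthogonal projection $\pi$ onto its line maps $\overline P$ onto $\Gamma$. The image of $\mu_P$ has a concave density, proportional to the length of the cross-sections. A point $x\in P$ spans with $\Gamma$ a triangle in $\overline P$ of area at least $|x-\pi x|^2/2$, whence $|x-\pi x|^2\le2^{1-n}|\Omega|$. As $f$ and $\nabla f$ are uniformly continuous on $\overline\Omega$, applying \eqref{eq:segment} to $f|_\Gamma$ gives
\[
 \sd_{\mu_P}f\le\frac{d_\Omega}{2}\int|\nabla f|\dd\mu_P+o(1)\qquad(n\to\infty),
\]
uniformly in $P$. Also $\sd_{\mu_P}f\le\sqrt{a(1-a)}$, since $f^2\le f$. Multiply the two bounds and average over the pieces. All the means agree, so the left side becomes $(\sd_\mu f)^2$. Letting $n\to\infty$ proves \eqref{eq:slice}.

3. \emph{Level sets.} For general $f$, put $f_{r,h}:=\chi((f-r)/h)$, where $\chi\in C^1(\mathbb R)$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. As $h\downarrow0$, $f_{r,h}\to\mathbf 1_{\{f>r\}}$ pointwise, so \eqref{eq:slice} gives
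\[
 \sd_\mu\mathbf 1_{\{f>r\}}\le\frac{d_\Omega}{2}\liminf_{h\downarrow0}\int|\nabla f_{r,h}|\dd\mu .
\]
Integrate over $r\in\mathbb R$. By Minkowski's inequality, the left side becomes at least $\sd_\mu f$. Since $\int_{\mathbb R}|\nabla f_{r,h}|\dd r=|\nabla f|$, Fatou's lemma gives \eqref{eq:sobolev}.
\end{proof}

\subsection{Exponential Convergence of the KL Divergence}

With $\rho_d=\rho_d(\cdot,t)$, write $\Ent_t(g):=\int_\Omega\rho_d\,g\ln(g/m)\dd x$, where $m:=\int_\Omega\rho_d\,g\dd x$. We call $C>0$ \emph{admissible} if
\begin{equation}\label{eq:lsi}
 \Ent_t(g)\le C\int_\Omega\rho_d\frac{|\nabla g|^2}{g}\dd x
\end{equation}
for all $t\ge0$ and all $g\in W^{1,1}(\Omega)$ that are bounded below by a positive constant.

\begin{lemma}\label{lem:lsi}
The constant $C_0:=d_\Omega^2L_d/(8\ell_d)$ is admissible.
\end{lemma}

\begin{proof}
Let $\eta(r):=r\ln r-r+1\ge0$. Then
\[
 \Ent_t(g)=\int_\Omega\rho_d\,\eta(g)\dd x-\eta(m)\le L_d\int_\Omega\eta(g)\dd x .
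\]
Both sides of \eqref{eq:lsi} are homogeneous of degree one in $g$, and $\rho_d\ge\ell_d$. It therefore suffices to show, after multiplying $g$ by a constant of our choice, that
\begin{equation}\label{eq:flat}
 \int\eta(g)\dd\mu\le\frac{d_\Omega^2}{8}\int\frac{|\nabla g|^2}{g}\dd\mu .
\end{equation}

With the normalization $\int g\dd\mu=1$, the chain \eqref{eq:chain} and Lemma~\ref{lem:sobolev} give \eqref{eq:flat} with $4$ in place of $8$. This already yields an admissible constant depending only on $\Omega$, $\ell_d$ and $L_d$.

To gain the factor of two, we run the same chain with $g^{2/3}$. We have $\eta(r)\le\frac98(r^{2/3}-1)^2$, because the function $s^{-3}\bigl[\frac98(s^2-1)^2-\eta(s^3)\bigr]$ vanishes at $s=1$ and has derivative $\frac38s^{-4}(s-1)^3(3s+1)$. Normalize so that $\int g^{2/3}\dd\mu=1$, which implies $\int g^{1/3}\dd\mu\le1$. Lemma~\ref{lem:sobolev} and Cauchy--Schwarz now give
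\[
 \int\eta(g)\dd\mu\le\frac98\bigl(\sd_\mu g^{2/3}\bigr)^2
 \le\frac{d_\Omega^2}{8}\Bigl(\int g^{-1/3}|\nabla g|\dd\mu\Bigr)^2
 \le\frac{d_\Omega^2}{8}\int\frac{|\nabla g|^2}{g}\dd\mu .\qedhere
\]
\end{proof}

\begin{theorem}[Exponential convergence]\label{thm:main}
Assume \eqref{eq:data} and \eqref{eq:transport} on a bounded convex domain $\Omega\subset\mathbb R^2$. Let $\rho$ be the weak solution of the ideal closed loop with gain $K>0$, started from a probability density $\rho_0\in L^2(\Omega)$. For every admissible $C$, and in particular for $C=C_0$,
\[
 \KL\bigl(\rho(t)\|\rho_d(t)\bigr)\le e^{-Kt/C}\,\KL\bigl(\rho_0\|\rho_d(0)\bigr),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
For $0<\varepsilon\le1$, let $\Phi_\varepsilon(r):=(r+\varepsilon)\ln\frac{r+\varepsilon}{1+\varepsilon}$ on $[0,\infty)$, and continue it to $r<0$ by its second-order Taylor polynomial at $0$. Since $\rho(t)$ is a probability density,
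\[
 F_\varepsilon(t):=\int_\Omega\rho_d\Phi_\varepsilon(q)\dd x=\Ent_t(q+\varepsilon).
\]
Put $I_\varepsilon:=\int_\Omega\rho_d|\nabla q|^2/(q+\varepsilon)\dd x$. Proposition~\ref{prop:chain}, with $J-\rho v_d=-K\rho_d\nabla q$, and inequality \eqref{eq:lsi}, with $g=q+\varepsilon$, give
\[
 F_\varepsilon'=-KI_\varepsilon\le-\frac KCF_\varepsilon\quad\text{for a.e. }t.
\]
Thus $F_\varepsilon(t)\le e^{-Kt/C}F_\varepsilon(0)$. Finally, $|\Phi_\varepsilon(q)|\le4+2q^2$ and $q(t)\in L^2(\Omega)$. Dominated convergence therefore gives $F_\varepsilon(t)\to F(t)$ for every $t\ge0$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
The constant of~\cite[Theorem~3.1]{LDS} is one for which
\[
 \KL(\rho\|\rho_d)\le4C\int_\Omega\rho_d|\nabla\sqrt q|^2\dd x
\]
holds at all times for every probability density $\rho$ with $\sqrt q\in V$. These are exactly the admissible constants. In one direction, take $q=g/m$ and note that $\sqrt g\in V$ whenever the right side of \eqref{eq:lsi} is finite. In the other, take $g=q+\varepsilon$ and use Fatou's lemma. So Theorem~\ref{thm:main} contains the original statement.
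\end{remark}

\begin{remark}
The explicit constant in~\cite{LDS} is $e\Delta_\Omega L_d/(4\ell_d)$, where $\Delta_\Omega=\max_{x\in\overline\Omega}|x-x_0|^2$ for a point $x_0\in\Omega$. As $\Delta_\Omega\ge d_\Omega^2/4$, it is at least $(e/2)C_0>C_0$.

Moreover, Lemma~\ref{lem:lsi} is proved at each fixed time, so $L_d/\ell_d$ may be replaced by $\sup_t(\sup_x\rho_d/\inf_x\rho_d)$. For the Gaussian mixture, each component varies over $\Omega$ by a factor of at most $\exp(d_\Omega^2/(2\sigma_{\min}^2))$, where $\sigma_{\min}:=\min_m\sigma_m$, and so does their sum. Hence $\frac18d_\Omega^2\exp(d_\Omega^2/(2\sigma_{\min}^2))$ is admissible. We do not claim that these constants are optimal.
\end{remark}

\section{Estimated Feedback Law: Conditional Robustness}\label{sec:robust}

The implemented feedback of~\cite{LDS} is
\[
 \hat u=\hat v_d+K\nabla\ln\rho_d-(K-D)\nabla\ln\hat\rho,
\]
where the velocity estimate $\hat v_d$ and the kernel density estimate $\hat\rho$ are regarded as prescribed. We use only that $\hat u$ is bounded on every $Q_T$. Let $D>0$, and let $\rho$ solve \eqref{eq:weak} with $\kappa=D$ and $b=\hat u$.

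Set $s_\rho:=\nabla\rho/\rho$ on $\{\rho>0\}$ and $s_\rho:=0$ elsewhere. A Sobolev function has zero gradient a.e.\ on its zero set, so $\rho s_\rho=\nabla\rho$. The feedback mismatch is
\begin{equation}\label{eq:mismatch}
 \zeta:=\hat u-\bigl(v_d+K\nabla\ln\rho_d-(K-D)s_\rho\bigr)=e_v-(K-D)e_\rho,
\end{equation}
where $e_v:=\hat v_d-v_d$ and $e_\rho:=\nabla\ln\hat\rho-s_\rho$. Substituting into $J=\rho\hat u-D\nabla\rho$ gives
\begin{equation}\label{eq:perturbed}
 J-\rho v_d=\rho\zeta-K\rho_d\nabla q .
\end{equation}
We write $\|z\|_\rho^2:=\int_\Omega\rho|z|^2\dd x$.

\begin{theorem}[Conditional robustness]\label{thm:robust}
In this setting, and under the assumptions of Section~\ref{sec:problem}, suppose that $M:=\|\zeta\|_\rho^2$ belongs to $L^1(0,T)$ for every $T>0$. Let $C$ be admissible, and put $\lambda:=K/(2C)$.
\begin{enumerate}
\item For every $t\ge0$,
\[
 F(t)\le e^{-\lambda t}F(0)+\frac1{2K}\int_0^te^{-\lambda(t-s)}M(s)\dd s .
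\]
\item If $\|e_v\|_\rho\le\delta_v$ and $\|e_\rho\|_\rho\le\delta_\rho$ for a.e.\ $t$, then, with $\delta:=\delta_v+|K-D|\delta_\rho$,
\[
 F(t)\le e^{-\lambda t}F(0)+\frac{C\delta^2}{K^2}\bigl(1-e^{-\lambda t}\bigr),
 \qquad \limsup_{t\to\infty}F(t)\le\frac{C\delta^2}{K^2}.
\]
\item For every $T>0$, we have $\sqrt q\in L^2(0,T;V)$, the function $F$ is absolutely continuous on $[0,T]$, and
\[
 F'=-4K\int_\Omega\rho_d|\nabla\sqrt q|^2\dd x+2\int_\Omega\rho_d\sqrt q\,\zeta\cdot\nabla\sqrt q\dd x\quad\text{for a.e. }t.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Define $F_\varepsilon$ and $I_\varepsilon$ as in the proof of Theorem~\ref{thm:main}. Proposition~\ref{prop:chain} and \eqref{eq:perturbed} give
\begin{equation}\label{eq:Feps}
 F_\varepsilon'=-KI_\varepsilon+B_\varepsilon,\qquad
 B_\varepsilon:=\int_\Omega\frac{\rho\,\zeta\cdot\nabla q}{q+\varepsilon}\dd x .
\end{equation}
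Since $\rho\le\rho_d(q+\varepsilon)$, Cauchy--Schwarz gives $|B_\varepsilon|\le\sqrt{MI_\varepsilon}$. By Young's inequality and \eqref{eq:lsi},
\begin{equation}\label{eq:diffineq}
 F_\varepsilon'\le-\frac K2I_\varepsilon+\frac M{2K}\le-\lambda F_\varepsilon+\frac M{2K}.
\end{equation}
Apply Gronwall's inequality and let $\varepsilon\downarrow0$.

2. Insert $M\le\delta^2$ into the first assertion.

3. Put $G_\varepsilon:=\nabla\sqrt{q+\varepsilon}$, so that
\[
 I_\varepsilon=4\int_\Omega\rho_d|G_\varepsilon|^2\dd x,\qquad
 B_\varepsilon=2\int_\Omega\rho_d\,\frac{q\,\zeta}{\sqrt{q+\varepsilon}}\cdot G_\varepsilon\dd x .
\]
Since $F_\varepsilon\ge0$, integrating the first inequality in \eqref{eq:diffineq} bounds $G_\varepsilon$ in $L^2(Q_T)$ uniformly in $\varepsilon$. At each point, $G_\varepsilon=\nabla q/(2\sqrt{q+\varepsilon})$ keeps its direction, and its length increases as $\varepsilon\downarrow0$. By monotone and dominated convergence, $G_\varepsilon$ therefore converges in $L^2(Q_T)$. The limit is $\nabla\sqrt q$, because $\sqrt{q+\varepsilon}\to\sqrt q$ uniformly.

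Next, $\sqrt q\,\zeta\in L^2(Q_T)$ by the assumption on $M$, so $q\zeta/\sqrt{q+\varepsilon}\to\sqrt q\,\zeta$ in $L^2(Q_T)$ by dominated convergence. The right side of the identity for $F_\varepsilon'$ in \eqref{eq:Feps} thus converges in $L^1(0,T)$ to the stated expression. As $F_\varepsilon\to F$ pointwise, the assertion follows.
\end{proof}

\begin{remark}
Assertions 1 and 3 use the feedback only through \eqref{eq:perturbed}. They therefore hold for any bounded drift, such as the saturated feedback, when $\zeta$ is defined by the first equality in \eqref{eq:mismatch} and $M$ is locally integrable. They also hold for the ideal closed loop, with $\zeta=0$. This recovers the dissipation identity of~\cite[Proposition~3.2]{LDS}, which was not needed for either decay estimate.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On a bounded convex planar domain, the exponential KL convergence theorem of~\cite{LDS} follows from one chain rule, the Sobolev--Poincar\'e inequality and Gronwall's inequality. The same argument gives conditional robustness and a better explicit rate. The shortcut~\eqref{eq:chain} relies on the embedding of $W^{1,1}$ in $L^2$, so it does not carry over as it stands to task domains of dimension three or more.

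\end{document}
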